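# Exact Correlation Clustering for Planar Graphs with Few Frustrated Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a plane graph with edges labelled + or −, a face is *frustrated* if its boundary has an odd number of − edges. We show that weighted correlation clustering in a connected plane graph with $\varphi$ frustrated faces can be solved exactly in time $2^{O(\varphi)}n^{O(1)}$, and also in time $2^{O(\sqrt{\varphi\log\varphi\log n})}n^{O(1)}$. The numbers of − edges, clusters and disagreements are unrestricted.

Both algorithms solve two-edge-connected augmentation, where $\varphi$ counts the odd-degree vertices of the given edge set. For that problem, the first algorithm does not need planarity.

Lowering the exponent to $o(\varphi)$, or to $o(\sqrt{\varphi\log n})$, would let one find cliques of every fixed size in polynomial time, with a degree independent of that size.

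**Keywords and phrases** correlation clustering; two-edge-connected augmentation; fixed-parameter tractability; planar graphs

## 1 Introduction

### 1.1 Correlation Clustering

An instance of correlation clustering [2] is a graph whose edges have non-negative weights and labels $\langle+\rangle$ or $\langle-\rangle$. A partition of the vertices *disagrees* with each $\langle+\rangle$ edge that it cuts and each $\langle-\rangle$ edge that it does not cut. We seek a partition whose disagreements have minimum weight. The planar case arises in image segmentation. It is NP-hard [1], and Klein, Mathieu, and Zhou [12] gave an approximation scheme for it.

In an image, the $\langle-\rangle$ edges trace contours, and a segmentation must complete or erase the contours that fail to close. A contour can be very long and still have only two ends. This suggests measuring an instance by its *frustrated faces*, those whose boundary walk has an odd number of $\langle-\rangle$ edges.

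If only two clusters are allowed, the optimum is a minimum-weight matching of the frustrated faces [3]. With more clusters, a new boundary may end anywhere along a contour, and a single contour may need arbitrarily many repairs. Is the problem nevertheless easy when few faces are frustrated? We show that it is. Throughout, $n$ is the size of the input.

▶ **Theorem 1.** *Correlation clustering in a connected weighted plane graph with $\varphi$ frustrated faces can be solved exactly in time $2^{O(\varphi)}n^{O(1)}$, and also in time $2^{O(\sqrt{\varphi\log\varphi\log n})}n^{O(1)}$.*

Many planar problems admit time $2^{O(\sqrt k\log k)}n^{O(1)}$ for their natural parameter $k$. The next theorem is evidence that this one does not, even when $k$ is the number of $\langle-\rangle$ edges. Note that $\varphi\le 2k$.

▶ **Theorem 2.** *Deciding whether a $\nu$-vertex graph has an $r$-clique reduces in polynomial time to weighted planar correlation clustering with $k=O(r^2\log\nu)$ edges labelled $\langle-\rangle$. Hence, if the latter problem can be solved in time $2^{o(k)}n^{O(1)}$ or $2^{o(\sqrt{k\log n})}n^{O(1)}$, then there is a constant $c$ such that $r$-cliques can be found in time $O(\nu^c)$ for every fixed $r$.*

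When the $o(\cdot)$ is effective, this conclusion gives FPT = W[1]. Barring such a clique algorithm, the first exponent in Theorem 1 is optimal up to a constant, and the second up to a factor $O(\sqrt{\log\varphi})$. We do not close this last gap.

**Related work**

Correlation clustering reduces to multicut, with one terminal pair per $\langle-\rangle$ edge [7]. The planar multicut algorithm of Colin de Verdière [6] therefore takes time $f(k)n^{O(\sqrt k)}$. Planar multicut with arbitrary pairs is W[1]-hard in the number of terminals [16], and is fixed-parameter tractable when all terminals lie on one face [4]. Multicut is also fixed-parameter tractable in the size of the solution [5, 19]. None of these results gives polynomial time for a fixed number of frustrated faces.

The closest precedent for Theorem 2 is the lower bound of Marx, Pilipczuk, and Pilipczuk [18] for planar Steiner tree, stated under the Exponential Time Hypothesis. We do not use that hypothesis, since recent preprints announce algorithms that it would forbid, for example [10].

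### 1.2 Two-edge-connected Augmentation

Here we are given a graph $G$ and a set $R$ of its edges. The other edges, called *links*, have non-negative weights. We seek a minimum-weight set $S$ of links such that every edge of $R$ lies on a cycle of $R\cup S$. Planar correlation clustering was reduced to this problem in [12].

▶ **Theorem 3.** *Let $\varphi$ be the number of vertices of odd degree in $R$. Two-edge-connected augmentation can be solved exactly*

1. *in time $2^{O(\varphi)}n^{O(1)}$ in arbitrary weighted graphs;*
2. *in time $2^{O(\sqrt{\varphi\log\varphi\log n})}n^{O(1)}$ in weighted planar graphs.*

**Related work**

When $R$ is a spanning tree, the problem is fixed-parameter tractable in the number of leaves; see [22]. Marx and Végh [20] and Koana and Kumabe [13] give parameterized algorithms for making a whole graph two-edge- or two-vertex-connected with few links. In Theorem 3, $R$ may be disconnected, the solution may use Steiner vertices, and the number of links in the solution is unbounded.

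## 2 Techniques and Notations

We reduce $R$ to $O(\varphi)$ disjoint paths. The difficulty is that a link can meet a path at any of $n$ positions. These positions turn out to constrain one another only in a tree-like way, so that few need to be known at once.

The first algorithm combines this observation with the Dreyfus–Wagner recurrence [9]. The second cuts the solution into small parts at a few guessed vertices, as in [11], and separates the Voronoi diagram of the parts, as in [17]. The reduction uses the grid encoding of [16] and the idea from [18] of carrying many bits along one path past single-bit signals.

Graphs may have loops and parallel edges. A set $S$ of links *covers* an edge of $R$ if that edge lies on a cycle of $R\cup S$. It suffices that some closed walk uses the edge exactly once.

Given disjoint paths and a set $C$ of other edges, the *pieces* of $C$ are the classes of the equivalence relation generated by sharing a vertex that lies on none of the paths. If $C$ is a forest, each piece is a tree that meets the paths only in leaves.

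We use *st-orderings* [14]: for every edge $st$ of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has both an earlier and a later neighbor.

## 3 Theorem 3 Implies Theorem 1

Let $G_0$ be a connected labelled plane graph. Form $G$ from its dual: each dual edge becomes a link of the same weight, and the dual of each $\langle-\rangle$ edge also receives a parallel copy in $R$. The odd-degree vertices of $R$ are the frustrated faces. Theorem 1 thus follows from Theorem 3 and the next lemma, whose short proof we include.

▶ **Lemma 4** (Duality Lemma, [12]). *A solution of either instance yields, in polynomial time, a solution of the other of no greater weight.*

**Proof.** Given a feasible $S$, take as clusters the components of the $\langle+\rangle$ edges outside $S$. Let $e\notin S$ be a $\langle-\rangle$ edge. A cycle of $R\cup S$ through its copy separates the ends of $e$ and crosses no $\langle+\rangle$ edge outside $S$. So all disagreements lie in $S$.

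Conversely, let $S$ be the set of disagreements of a clustering. A $\langle-\rangle$ edge in $S$ forms a cycle with its copy. Any other $\langle-\rangle$ edge lies in the cut around some cluster. That cut consists of $\langle-\rangle$ edges and edges of $S$, and its dual is a union of cycles. ◀

## 4 Reduction to Instance with Disjoint Walls

While $R$ contains a cycle, turn the edges of that cycle into links of weight zero. This changes neither the optimum nor the degree parities. Now $R$ is a forest with at most $\varphi$ leaves. If it is empty, we are done.

At each vertex of $R$-degree at least three, subdivide each incident edge of $R$, and turn the part next to that vertex into a link of weight zero. The optimum is again unchanged. Both steps preserve planarity.

Hence we may assume that $R$ consists of at most $q=2\varphi$ vertex-disjoint paths. We call them *walls* and orient each from left to right.

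## 5 Dynamic Programming

In this section, we prove Part 1 of Theorem 3.

### 5.1 Specification of DP Table

A *task* $\mathcal X$ is a set of subpaths of distinct walls, each with at least one edge, at most one of which is not a whole wall. Its value $\mathrm{opt}(\mathcal X)$ is the minimum weight of a set of links covering all its edges. There are $2^{O(q)}n^2$ tasks. We process them in order of their number of edges, starting with $\mathrm{opt}(\emptyset)=0$.

Fix a nonempty task $\mathcal X$. Let $I$ be its member that is not a whole wall, or any member if there is none. The *connectors* are all edges of $G$ outside $\mathcal X$; those in $R$ have weight zero.

A *split* is a pair of nonempty tasks $\mathcal X_1,\mathcal X_2$ that partition the edges of $\mathcal X$. Its price is $\mathrm{opt}(\mathcal X_1)+\mathrm{opt}(\mathcal X_2)$.

▶ **Definition 5** (frame). A *frame* consists of:

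- a set $\mathcal Y\subseteq\mathcal X$ containing $I$, and some trees of connectors, each declared *attached* to some of the paths of $\mathcal Y$ that it meets;
- an order on these paths and trees, in which $I$ is first, the last element is a tree attached to $I$, and every other element is attached to an earlier and a later element;
- two *marks* $\sigma^-,\sigma^+$ for each $\sigma\in\mathcal Y$, which are vertices of $\sigma$ lying on the trees, the marks of $I$ being its ends;
- a partition of $\mathcal X\setminus\mathcal Y$ into possibly empty sets $\mathcal X_\sigma^-,\mathcal X_\sigma^+$, for $\sigma\in\mathcal Y\setminus\{I\}$.

Let $\sigma_L$ be the prefix of $\sigma$ ending at $\sigma^-$, and $\sigma_R$ the suffix starting at $\sigma^+$. The *price* of the frame is the sum of the weights of its trees plus
$$\sum_{\sigma\in\mathcal Y\setminus\{I\}}\Big(\mathrm{opt}(\mathcal X_\sigma^-\cup\{\sigma_L\})+\mathrm{opt}(\mathcal X_\sigma^+\cup\{\sigma_R\})\Big),$$
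where paths without edges are omitted.

Both kinds of price refer only to tasks with fewer edges than $\mathcal X$.

▶ **Theorem 6** (Recurrence Theorem). *The value $\mathrm{opt}(\mathcal X)$ is the minimum price of a split or a frame.*

### 5.2 Proof of Recurrence Theorem

**Every price is achievable.** This is clear for a split. For a frame, take the links of its trees together with optimal solutions of its subtasks. It remains to cover the edges between the marks of each $\sigma\in\mathcal Y$.

The attachment graph stays connected when $\sigma$ is deleted. Indeed, if $\sigma=I$, every other element has an ascending path to the last tree. If $\sigma\ne I$, earlier elements descend to $I$ and later elements ascend to the last tree, which is attached to $I$. So the two marks are joined by a walk that uses no edge of $\sigma$, and the edges between them are covered.

**Some price is optimal.** Assume that $\mathrm{opt}(\mathcal X)$ is finite and that no split attains it. Let $C$ be an inclusion-minimal set of connectors of weight $\mathrm{opt}(\mathcal X)$ such that every edge of $\mathcal X$ lies on a cycle of $\mathcal X\cup C$. Then $C$ is a forest. Let $\Gamma$ be the bipartite incidence graph between the paths of $\mathcal X$ and the pieces of $C$. It is connected, since otherwise its components give an optimal split.

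A *branch* at a path $\sigma$ is a component of $\Gamma-\sigma$. Its *span* is the subpath between its leftmost and rightmost vertices on $\sigma$. We use two facts.

**(a)** *Every edge $e$ of $\sigma$ lies in the span of a branch at $\sigma$.* A cycle through $e$ contains an excursion off $\sigma$ whose ends lie on opposite sides of $e$.

**(b)** *The links of a branch cover its span and all its paths.* The span is covered because the branch is connected. In a cycle through an edge of one of its paths, the portions outside the branch can be replaced by subpaths of $\sigma$.

*The path $I$ is not a cut vertex of $\Gamma$.* Otherwise, take a branch whose span $I_1$ contains the first edge of $I$. Let $\mathcal X_1$ consist of $I_1$ and the paths of this branch, and let $\mathcal X_2$ be the rest of $\mathcal X$. By (a) and (b), this branch covers $\mathcal X_1$ and the other branches cover $\mathcal X_2$. Minimality of $C$ gives $\mathcal X_2\neq\emptyset$, so this is an optimal split, a contradiction.

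*No piece $Q$ is a cut vertex of $\Gamma$.* Otherwise, let $D_1,D_2,\dots$ be the components of $\Gamma-Q$. Let $Q_i$ be the smallest subtree of $Q$ containing its leaves on the paths of $D_i$. The pieces of $D_i$ together with $Q_i$ cover those paths, because every excursion out of $D_i$ can be replaced by a path in $Q_i$.

Suppose that an edge $f$ lies in both $Q_i$ and $Q_j$, with $i\ne j$. Then its ends are joined in $(Q-f)\cup D_i$ and also in $(Q-f)\cup D_j$. Each edge of $\mathcal X$ is avoided by one of these two detours, so it remains on a cycle when $f$ is deleted. This contradicts minimality. Thus the $Q_i$ are edge-disjoint, and separating the paths of $D_1$ from the others is an optimal split, again a contradiction.

Let $B$ be the unique block of $\Gamma$ containing $I$. Its paths form $\mathcal Y$, and its pieces are the trees. Take an st-ordering of $B$ starting at $I$; if $B$ is a single edge, take the obvious order. The only branch at $I$ spans $I$, so both ends of $I$ lie on trees of $B$.

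For $\sigma\in\mathcal Y\setminus\{I\}$, take as marks the ends of the span of the branch containing $I$. They lie on trees of $B$. By (a), the other branches at $\sigma$ cover $\sigma_L$ and $\sigma_R$. None of them spans edges of both, since then these branches would cover all of $\sigma$, and splitting off $\sigma$ with their paths would be optimal.

Put the paths of such a branch into $\mathcal X_\sigma^-$ if it spans an edge of $\sigma_L$, and into $\mathcal X_\sigma^+$ otherwise. By (b), the resulting frame has price at most $\mathrm{weight}(C)$. ◀

### 5.3 Implementation of DP Table

Splits can be enumerated. To find the cheapest frame, enumerate $\mathcal Y$. Call the $2|\mathcal Y|$ mark symbols and the paths of $\mathcal X\setminus\mathcal Y$ *items*. A tree *settles* a mark $\sigma^\pm$, together with a set $\mathcal X_\sigma^\pm$, by placing that mark on one of its vertices and paying the corresponding term of the price. The marks of $I$ are settled alone, for free, at the ends of $I$.

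Let $t(N,Z,x)$ be the least cost of a tree that contains $x$, meets every path of $N\subseteq\mathcal Y$, and settles the item set $Z$. The base cases are one-vertex trees that meet one path, settle one mark, or do nothing. All other values follow from
$$t(N,Z,x)\le t(N,Z,y)+\mathrm{weight}(xy)\quad\text{for connectors }xy,$$
$$t(N_1\sqcup N_2,\,Z_1\sqcup Z_2,\,x)\le t(N_1,Z_1,x)+t(N_2,Z_2,x),$$
with one shortest-path computation for each pair $(N,Z)$, as in [9].

Next, build the order from left to right. A state records which paths have been placed, which have an earlier tree, which have a later tree, and which items are settled.

- A path other than $I$ may be placed once it has an earlier tree.
- A tree $(N,Z)$ may be placed, at cost $\min_x t(N,Z,x)$, if no item of $Z$ is settled and $N$ contains both a placed and an unplaced path.
- The last tree instead needs $I\in N$. After it, every path must be placed and have a later tree, and every item must be settled.

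This is a shortest-path problem on $2^{O(q)}$ states. Part 1 of Theorem 3 follows.

## 6 Structure Theorem

For Part 2 of Theorem 3, we need a certificate of feasibility that can be checked locally.

Using links of weight zero, expand the vertices off the walls so that they have degree at most three. Subdivide every link into four. The graph is now simple and still planar. Scale the weights and add distinct powers of two, so that all weights are positive, distinct link sets have distinct weights, and the unique optimum $S$ is optimal for the original weights. Then $S$ is a forest and $R\cup S$ is bridgeless.

### 6.1 Patterns

▶ **Definition 7** (pattern). A *pattern* is a digraph whose nodes are the walls and some further nodes called *joints*. A *class* is a pair $(\pi,i)$ of a wall and an integer $i\ge0$. Every arc has a class. Every joint has a class and an integer *rank*. A wall $\sigma$ is either a *root*, or has a class $(\pi,i)$ with $\pi\ne\sigma$, a rank, and an integer $p(\sigma)\ge0$. These data form the *label* of a node. We require:

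**(P1)** Each end of an arc of class $(\pi,i)$ is $\pi$ or a node of that class. If neither end is $\pi$, the rank increases along the arc.

An end of an arc at a wall $\sigma$ is a *foot*. Its *index* is $i$ if the arc has class $(\sigma,i)$, and $p(\sigma)$ otherwise. The left and right ends of $\sigma$ count as additional feet, with indices $0$ and $\infty$. The pattern also has *ties*. A tie leads from a foot, its *origin*, to a foot of larger index on the same wall. We require:

**(P2)** If an arc of class $(\pi,i)$ with $i>0$ has head $\pi$, that foot is an origin.

**(P3)** Every node with a class has an entering and a leaving arc of that class. The left end of every wall is an origin. If $p(\sigma)>0$, some arc of the class of $\sigma$ has a foot on $\sigma$ that is an origin.

We call the at most four requirements that (P3) places on a node its *duties*.

A *bypass* of $\sigma$ is a path of links with both ends on $\sigma$; it *spans* the edges between its ends. A *realization* of a pattern maps joints to vertices, feet to vertices of their walls (fixing the wall ends), and arcs to paths of links between the corresponding vertices. It maps each tie to a set of bypasses spanning all edges that lie to the right of its origin and to the left of its other foot. The *cost* of the realization is the sum of the weights of all these paths.

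▶ **Lemma 8** (Pattern Lemma). *The links of any realization of a pattern cover $R$.*

**Proof.** Let $e$ be an edge of a wall $\sigma$. Among the origins on $\sigma$ to the left of $e$, take one of largest index, and let $a$ be the foot to which it is tied. If $a$ is to the right of $e$, a bypass covers $e$.

Otherwise, $a$ is the foot of an arc and has index $j>0$. We find an origin $z$ of index $j$ that is joined to $a$ without using edges of $\sigma$. By maximality, $z$ is to the right of $e$, so $e$ is covered.

If the arc has class $(\sigma,j)$, follow it forwards and continue along leaving arcs of this class. Ranks increase, so we reach $\sigma$, at an origin by (P2).

Otherwise, the arc has the class $(\pi,i)$ of $\sigma$, and we take the origin $z$ given by (P3). From each of $a$ and $z$, move away from $\sigma$ along arcs of this class, always forwards or always backwards. Ranks are monotone, so both walks reach $\pi$ without returning to the node $\sigma$. The edges of $\pi$ join them. ◀

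### 6.2 Theorem Statement and Proof

The *shape* of a pattern is the graph whose vertices are the joints and feet, and whose edges are the arcs and ties. The *territory* of a realized tie is the subpath between its two feet.

▶ **Theorem 9** (Structure Theorem). *There is a pattern with $O(q)$ joints, arcs and ties, and with integers of magnitude $O(q)$ in its labels and classes, that has a realization with the following properties.*

1. *It uses each link of $S$ once, and no other link.*
2. *Each piece of $S$ either is one bypass, or meets at least two walls and is a subdivision of a tree of arcs.*
3. *The shape is a forest of maximum degree three, and each foot lies in at most one tie.*
4. *The territories are pairwise vertex-disjoint.*

**Proof.** Contract each wall in $R\cup S$ to a vertex. The result is bridgeless, so its blocks are 2-connected. A vertex that is not a wall has degree at most three, and so lies in only one block. Since $S$ is a forest, every block contains a wall. The incidence graph of walls and blocks is a forest; root each of its trees at a wall.

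Define the span of a block on a wall as for branches. As in (a), the spans on a wall $\sigma$ cover it. Choose a minimal covering family $[a_1,z_1],[a_2,z_2],\dots$, called the *chain* of $\sigma$. Sorted from left to right, it satisfies
$$a_i<z_i,\qquad a_i<a_{i+1},\qquad z_i<z_{i+1},\qquad a_{i+1}\le z_i<a_{i+2}.\tag{1}$$

Call a block *large* if it contains at least two walls. By minimality of $S$, every other block is a single bypass and belongs to a chain. There are at most $2q$ incidences between walls and large blocks.

Number the large blocks in the chain of $\sigma$ by $1,2,\dots$ from left to right, and give the other large blocks at $\sigma$ the number $0$. A large block with parent $\pi$, and with number $i$ at $\pi$, passes the class $(\pi,i)$ to its edges and to its vertices other than $\pi$. Let $p(\sigma)$ be the number at $\sigma$ of the parent block of $\sigma$.

In each large block, choose an edge $\pi t$ that meets the parent wall $\pi$ as far right as possible. Take an st-ordering from $\pi$ to $t$, and use it for the ranks. Orient all edges upwards, except that $\pi t$ is oriented into $\pi$. Suppress the vertices of degree two that are not walls. This gives the joints and arcs.

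On each wall, tie the left end to the leftmost foot of the first large chain block. Tie the rightmost foot of that block to the leftmost foot of the next, and so on, ending at the right end of the wall. For a child block, the rightmost foot is that of the chosen edge $\pi t$. If the chain has no large block, tie the two ends of the wall. The bypasses of the chain realize these ties.

Conditions (P1)–(P3) and Properties 1 and 2 hold by construction. Property 4 follows from (1).

For Property 3, note that the arcs alone form a forest. The ties on a wall connect some of its blocks along a path. Replacing each wall by such a path in the wall–block forest creates no cycle, so the shape is a forest.

It remains to bound the size. There are $O(q)$ ties. Select each arc that has a foot in a tie. For each non-root wall, also select one entering and one leaving arc of its class. Extend each selected arc through joints to a directed path between walls. These $O(q)$ paths and the ties again form a pattern. By the Pattern Lemma and the minimality of $S$, they contain every arc. So there are $O(q)$ feet, and hence $O(q)$ joints and arcs. Finally, renumber the ranks consecutively. ◀

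## 7 Divide and Conquer

In this section, we prove Part 2 of Theorem 3.

### 7.1 Atoms

Fix the pattern and realization of the Structure Theorem, and let $b=\lceil\log n/\log q\rceil$. We cut $O(q/b)$ arcs so that every resulting component of the shape has $O(b)$ edges and at most three cut arcs.

To do so, contract the ties. Working from the leaves, cut off a subtree whenever it reaches $b$ vertices. Then, in each component, take the subtree connecting its cut arcs and cut all three arcs at every branching vertex of that subtree.

On each cut arc, place a new joint, called a *portal*, at a vertex of its path at least two edges away from both ends. Give it the class of the arc and a rank consistent with (P1), renumbering if necessary. The components, each including its halves of the cut arcs, are the *atoms*.

The *body* of an atom consists of its joints, the interior vertices of its arcs, and its territories. A portal belongs only to the body of the arc that enters it. Bodies are nonempty, connected and pairwise disjoint.

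Write $|A|$ for the number of arcs and ties of an atom $A$, and set
$$c(A)=|A|\log q+\begin{cases}\log n&\text{if $A$ has a portal,}\\0&\text{otherwise.}\end{cases}$$
Then $c(A)\le c_{\max}$ and $\sum_A c(A)\le\mu_0$, for known bounds $c_{\max}=\Theta(\log n)$ and $\mu_0=O(q\log q)$.

▶ **Lemma 10** (Description Lemma). *Every atom $A$ has a description of $O(c(A))$ bits, from which its part of the pattern, its links and its body can be computed in polynomial time.*

**Proof.** Record the shape of $A$, the directions and classes of its arcs, the names of its walls, the labels of its nodes, and the positions of its portals.

The cheapest realization of an arc with given ends is a shortest path. That of a tie with given feet is a minimum-weight cover of an interval by intervals. Since the shape is a tree, dynamic programming over vertex positions finds a cheapest realization of $A$.

Let $L'$ be the link set of this realization, and $L$ the true link set of $A$. Then $\mathrm{weight}(L')\le\mathrm{weight}(L)$, and $(S\setminus L)\cup L'$ is feasible by the Pattern Lemma. Uniqueness of $S$ gives $L\subseteq L'$, and hence $L=L'$.

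By Property 2, the bypasses are exactly the pieces of $L$ that contain no portal and meet only one wall. Discard them. What remains has $O(|A|)$ edge-ends on walls, so another $O(\log q)$ bits per tie identify the territories. ◀

### 7.2 Separating Atoms

An atom *touches* a wall if it has a foot on it. A wall is *private* to a family $\mathcal A$ of atoms if all atoms touching it belong to $\mathcal A$.

▶ **Lemma 11** (Separation Lemma). *Let $\mathcal A$ be a family of atoms with $\mu=c(\mathcal A)\ge12c_{\max}$. It has a partition $\mathcal Z,\mathcal A_1,\dots,\mathcal A_4$ such that:*

1. *$c(\mathcal Z)=O(\sqrt{\mu\log n})$, and $c(\mathcal A_j)\le3\mu/4$ for each $j$;*
2. *no portal is shared by two of the families $\mathcal A_j$;*
3. *every wall that is private to $\mathcal A$ and not touched by $\mathcal Z$ is private to some $\mathcal A_j$;*
4. *given the set of these walls and the descriptions of $\mathcal Z$, a further $O(c(\mathcal Z))$ bits determine, in polynomial time, the family of each such wall.*

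We need a planar separator theorem with vertex costs, in the spirit of [8, 15, 21]. We prove the exact form required in Section 7.4.

▶ **Lemma 12.** *Let $\Delta$ be a connected plane multigraph whose faces have length at most three. Let its vertices have positive costs $c$, and put $W=(\sum_v c(v)^2)^{1/2}$. Let its faces have masses of total $\mu>0$, none exceeding $\mu/4$. The faces can be partitioned into four regions of mass at most $3\mu/4$ each, so that the edges between different regions lie on at most three cycles and their endpoints have total cost at most $10W$.*

**Proof of Lemma 11 using Lemma 12.** Triangulate $G$, once and for all, with auxiliary edges. Give the edges distinct powers of two as lengths, using the smallest ones for the walls. Fix a spanning tree of each body by a deterministic rule.

For a family $\mathcal B$ of atoms, let $F(\mathcal B)$ consist of the trees of its bodies and the shortest path from each vertex to the union of those bodies. This is a spanning forest with one tree per atom. Call the trees of $F(\mathcal A)$ *cells*, and contract them to obtain $\Delta$.

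Place the mass $c(A)$ of each atom on one incident face, and apply Lemma 12. Here $W^2\le\mu c_{\max}$. Let $\mathcal Z$ be the set of endpoints of the edges between regions. All faces at any other atom lie in one region; let $\mathcal A_j$ be the set of atoms in region $j$. Property 1 follows. Adjacent atoms outside $\mathcal Z$ lie in the same region, which gives Property 2.

Let $\sigma$ be private to $\mathcal A$. Its left end lies in a territory of an atom of $\mathcal A$, and the whole wall is shorter than any edge outside $R$. So every vertex of $\sigma$ lies in the cell of an atom touching $\sigma$. Moreover, the body of each such atom meets or is adjacent to $\sigma$. These atoms therefore induce a connected subgraph of $\Delta$, which gives Property 3.

For Property 4, compute $F(\mathcal Z)$. For $A\in\mathcal Z$, the tree of $A$ in this forest contains the cell of $A$. A subtree hanging from that cell avoids all cells of $\mathcal Z$, so it lies in one region.

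Traverse the tree depth-first from a vertex of the body, following the embedding. The hanging subtrees appear in the order of their edges around $A$ in $\Delta$. In this order, the region changes only across an edge between regions, and there are at most $3|\mathcal Z|$ such edges.

Now list the left ends of the walls in question in traversal order, one tree after another. The region changes at most $7|\mathcal Z|$ times along the list. Each change takes $O(\log q)$ bits to record, and $|\mathcal Z|\log q\le c(\mathcal Z)$. ◀

### 7.3 The Recursion

A *fragment* is a tree-shaped part of a pattern that satisfies (P1), (P2), and the duties of its joints other than portals. In particular, every atom is a fragment.

A call at depth $d$ has budget $\mu_d=(3/4)^d\mu_0$. It receives:

- a set of *free* walls;
- a set of *fixed* nodes, namely labelled walls and labelled portals with positions;
- a list of outstanding duties of fixed nodes.

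It must label the free walls and return realized fragments with consistent labels. These may touch only free and fixed walls. They must fulfil the outstanding duties, and all duties of free walls and new portals. In the initial call, every wall is free.

If $\mu_d\le12c_{\max}$, the call tries all families of described fragments whose total $c$-cost is at most $\mu_d$. Otherwise, it tries every way of doing the following.

1. Choose descriptions of a family $\mathcal Z$ of fragments with $c(\mathcal Z)=O(\sqrt{\mu_d\log n})$. Compute their cheapest realizations, and fix their walls and portals.
2. Distribute the remaining free walls among four calls, using the encoding of the Separation Lemma.
3. Assign each outstanding or newly created duty that $\mathcal Z$ does not fulfil to one of the four calls.
4. Make these calls at depth $d+1$, and add their answers to $\mathcal Z$.

Inconsistent choices are discarded, and the cheapest answer is returned.

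**Correctness.** Every answer to the initial call is a realized pattern, so it is feasible by the Pattern Lemma. Conversely, follow the Separation Lemma starting from the family of all atoms, and take $\mathcal Z$ to be the whole current family once its $c$-cost is below $12c_{\max}$. Give each duty to a family containing an atom that fulfils it. In every call, the free walls are then private to the current family. This sequence of choices has cost $\mathrm{weight}(S)$.

**Running time.** The depth is $O(\log q)$. Along one branch, Steps 1 and 2 use
$$\sum_d O\big(\sqrt{\mu_d\log n}\big)=O\big(\sqrt{\mu_0\log n}\big)$$
bits. They fix $O(\sqrt{\mu_0\log n}/\log q)$ nodes. Step 3 uses $O(1)$ bits per fixed node and level, so it obeys the same total bound. The last level uses $O(\log n)$ bits. The total time is $2^{O(\sqrt{q\log q\log n})}n^{O(1)}$, as claimed.

### 7.4 Proof of Lemma 12

Fix a face $f_0$ and a vertex $r$ on it. Let $d(v)$ be the least cost of an $r$-to-$v$ path, not counting $v$, and take a shortest-path tree. The other edges form a spanning tree of the dual, of maximum degree three. Hence one of them, $e$, has a fundamental cycle $C$ with mass at most $3\mu/4$ on each side. Let $f_1$ be a face at $e$.

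For real $\rho$, let $B_\rho$ be the subgraph induced by $\{v:d(v)<\rho\}$, and let
$$L_\rho=\{v:d(v)<\rho\le d(v)+c(v)\}.$$
If all vertices of $f_1$ lie in $B_\rho$, let $O_\rho$ be the set of all faces. Otherwise, let $U_\rho$ be the set of faces of $\Delta$ that lie in the same face of $B_\rho$ as $f_1$. Each of these has a vertex outside $B_\rho$. Let $O_\rho$ be the set of faces reachable from $f_0$ in the dual while avoiding $U_\rho$.

The sets $O_\rho$ increase with $\rho$, starting from the empty set. We need three facts, all immediate when $O_\rho$ contains every face.

**(i)** *The boundary of $O_\rho$ is empty or is a cycle with vertices in $L_\rho$.* Both $O_\rho$ and its complement are connected in the dual, so a nonempty boundary is a cycle. Each boundary edge lies in $B_\rho$ and on a face of $U_\rho$. Its ends are thus adjacent to a vertex outside $B_\rho$.

**(ii)** *If $d(v)+c(v)<\rho$, all faces at $v$ lie in $O_\rho$.* The faces at $v$ and at its ancestors have all their vertices in $B_\rho$. They avoid $U_\rho$ and are connected to $f_0$.

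**(iii)** *If an edge of $C$ has an end outside $B_\rho$, neither of its faces lies in $O_\rho$.* The tree path from that end down to $e$ avoids $B_\rho$, so both faces lie in $U_\rho$.

Let $\rho^*$ be the threshold at which the mass of $O_\rho$ exceeds $\mu/2$. Since $\int c(L_\rho)\,d\rho=W^2$, there are $\rho_1\in(\rho^*-W,\rho^*)$ and $\rho_2\in(\rho^*,\rho^*+W)$ with $c(L_{\rho_1}),c(L_{\rho_2})\le W$.

Take as regions $O_{\rho_1}$, the complement of $O_{\rho_2}$, and the two parts of $O_{\rho_2}\setminus O_{\rho_1}$ on either side of $C$. Each has mass at most $3\mu/4$.

An edge between regions lies on one of the two cycles from (i), or else lies on $C$ with both faces in $O_{\rho_2}\setminus O_{\rho_1}$. In the latter case, by (ii) and (iii), the interval $[d(v),d(v)+c(v)]$ of each endpoint $v$ meets $[\rho_1,\rho_2]$. Such vertices cost at most $4W$ on each of the two tree paths of $C$. The total cost is at most $10W$. ◀

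## 8 Proof of Theorem 2

We construct a connected plane instance of augmentation. To obtain a clustering instance, take its dual, label the links $\langle+\rangle$, and label the edges of $R$ by $\langle-\rangle$, with a weight exceeding the total weight of the links. By the Duality Lemma, the two optima agree, and $k=|R|$.

### 8.1 Ladders and Switches

Let $J$ be a connected plane graph. Consider a vertex $x$ with incident edges $1,\dots,d$ in clockwise order. Its *ladder* has the following integer parameters: a number $m$ of *tracks*, heights $0=h_i(0)<h_i(1)<\dots<h_i(m)$, and offsets $\eta_i(\tau)$ and $\lambda_i$. It consists of:

- edges $a_{i-1}w_i$ of $R$, for $1\le i\le d+1$;
- edges $w_ib_i$, $w_ic_i$, $c_iu_i$, $c_iv_i$ of $R$, for $1\le i\le d$;
- a *column* of links $c_i=g_{i,0},g_{i,1},\dots,g_{i,m}$ for $1\le i\le d$, in which $g_{i,\tau}$ is at distance $h_i(\tau)$ from $c_i$;
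- *horizontal* links $g_{i,\tau}g_{i+1,\tau}$ of weight $M_1+\eta_i(\tau)$, for $0\le i\le d$ and $1\le\tau\le m$, where $g_{0,\tau}=a_0$ and $g_{d+1,\tau}=w_{d+1}$.

Draw the columns upwards. The vertices $b_i,u_i,v_i,a_i$ then appear in this order along the bottom, for $i=1,\dots,d$.

An edge $xy$ of $J$ has such a group $b,u,v,a$ at $x$ and a group $b',u',v',a'$ at $y$. Its *switch* consists of a new edge $tt'$ of $R$ and the cycle of ten links
$$b,\;u,\;v,\;a,\;t',\;b',\;u',\;v',\;a',\;t.$$
These links have weight $M_2$, except that $u_iv_i$ has weight $M_2+\lambda_i$. Each ladder can be drawn in a disc and each switch in a band, so the instance is planar.

Choose $M_1$ larger than twice the sum of the absolute values of all heights and offsets. Choose $M_2$ larger than $M_1$ plus the total weight of all ladder links.

In an orientation of $J$, we say that $x$ *picks* the edges directed into it. Given tracks $\tau_0,\dots,\tau_d\in\{1,\dots,m\}$, put
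$$\ell_i=\begin{cases}h_i(\max(\tau_{i-1},\tau_i))&\text{if $x$ picks edge $i$,}\\ |h_i(\tau_{i-1})-h_i(\tau_i)|&\text{otherwise.}\end{cases}$$

▶ **Lemma 13** (Ladder Lemma). *Up to a known constant, the optimum equals the minimum, over orientations of $J$ and choices of tracks, of the sum over all ladders of*
$$\sum_{i=0}^d\eta_i(\tau_i)+\sum_{i=1}^d\ell_i+\sum_{i\ \mathrm{picked}}\lambda_i .$$

**Proof.** Each of the ten vertices of a switch is a leaf of $R$ and is incident only to switch links. So a solution uses at least five links per switch, and uses exactly five only as one of the two perfect matchings. One of these is $\{uv,\,at',\,b'u',\,v'a',\,tb\}$, which we interpret as $x$ picking the edge. The other is symmetric.

Fix such matchings. Each edge $tt'$ is now joined to one ladder only, so the ladders are independent.

- If $x$ picks edge $i$, then $w_i$ reaches $a_i$ through $b_i,t,t'$, and the triangle $c_iu_iv_i$ hangs from the edge $w_ic_i$.
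- Otherwise, $w_ib_iu_ic_i$ is a cycle, and $c_i$ reaches $a_i$ through $v_i$.

For each $i$, some cut is crossed only by $a_iw_{i+1}$ and the horizontal links between columns $i$ and $i+1$. So one of these links is needed. Suppose that exactly one is used for each $i$, on track $\tau_i$.

Within column $i$, each of $g_{i,\tau_{i-1}}$ and $g_{i,\tau_i}$ must be joined to the other or to $c_i$. Otherwise, its horizontal link is a dead end, and the corresponding edge of $R$ is a bridge. In either case, the two vertices are joined within the column. If edge $i$ is picked, they must also be joined to $c_i$, or else $w_ic_i$ is a bridge. So the column costs at least $\ell_i$.

These connections also suffice. They form a path from $a_0$ to $w_{d+1}$, which closes a cycle with the route along the bottom, and they join every hanging triangle to that cycle. By the choice of $M_2$ and $M_1$, an optimal solution uses no additional switch links or horizontal links. ◀

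### 8.2 Equality and Table Ladders

The offsets let us add any function of a single $\tau_i$, and any charge for picking an edge. We also add constants freely.

**Equality ladder.** For a large integer $\Lambda$, take two tracks and $h_i(\tau)=4\Lambda\tau$. Let column $i$ contribute
$$\ell_i-\Lambda(\tau_{i-1}+\tau_i)-6\Lambda\,[i\text{ picked}]+4\Lambda .$$
Its values are as follows.

| $(\tau_{i-1},\tau_i)$ | $(1,1)$ | $(2,2)$ | unequal |
|---|---|---|---|
| picked | $0$ | $2\Lambda$ | $3\Lambda$ |
| not picked | $2\Lambda$ | $0$ | $5\Lambda$ |

So the minimum contribution of the ladder is $0$ if it picks all its edges or none, and at least $2\Lambda$ otherwise.

**Table ladder.** Let $y^1,\dots,y^m$ be the allowed assignments of some Boolean variables. Each variable $j$ has two consecutive columns $(j,0)$ and $(j,1)$, in either order, with heights
$$h_{j,\beta}(\tau)=4\tau+[y^\tau_j\ne\beta]\qquad(\tau\ge1).$$
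Let $\tau,\tau',\tau''$ be the tracks before, between and after the two columns. The pair contributes its two $\ell$-values minus $2(\tau+\tau'')$. This is always at least $-4m$.

Suppose that exactly one of the two columns, $(j,\beta)$, is picked. By symmetry, assume that it comes first. The contribution is then at least
$$4\max(\tau,\tau')+3|\tau'-\tau''|-2(\tau+\tau'')\;\ge\;2|\tau-\tau'|+|\tau'-\tau''|.$$
When the three tracks agree, it equals $[y_j^\tau\ne\beta]$. Hence, if one column of every pair is picked, the minimum contribution of the ladder is $0$ when the picked columns spell an allowed assignment, and is positive otherwise.

### 8.3 Encoding a Clique

Assume that $2\le r\le\nu$ and that the input graph has an edge. Take an $r\times r$ grid of cells. Between adjacent cells, put $\lceil\log_2\nu\rceil$ Boolean variables, which encode a vertex.

Cell $(i,j)$ requires its horizontal variables to encode the same vertex $y$ on each side, and its vertical variables to encode the same vertex $y'$ on each side. It further requires $y=y'$ if $i=j$, and requires $yy'$ to be an edge otherwise. Each cell allows at most $\nu^2$ assignments. All cells can be satisfied if and only if there is an $r$-clique. There are $N=O(r^2\log\nu)$ variables.

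Form $J$ as follows. Each cell is a vertex with a table ladder. For each variable between cells $x$ and $x'$, add two adjacent vertices $E_0,E_1$ with equality ladders, each adjacent to both $x$ and $x'$. The edge from a cell to $E_\beta$ is its column for the value $\beta$. The graph $J$ is planar.

Set $\Lambda=5\nu^2N$. The table ladders together contribute at least $-8\nu^2N$. So the total is positive unless every equality ladder picks all its edges or none.

In that case, exactly one of $E_0,E_1$ picks the edge between them, and with it all its other edges. Both cells then pick their edge to the other vertex, so they read the same value of the variable. By Section 8.2, the minimum total is $0$ if there is an $r$-clique, and is positive otherwise.

The instance has $|R|=O(N)$, and its size and weights are polynomial in $\nu$. For fixed $r$, both $k$ and $\sqrt{k\log n}$ are $O(\log\nu)$. Either running time in Theorem 2 is therefore $\nu^{o(1)}$ times a polynomial whose degree does not depend on $r$. ◀

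## References

1. Y. Bachrach, P. Kohli, V. Kolmogorov, and M. Zadimoghaddam. Optimal coalition structure generation in cooperative graph games. In *AAAI*, 2013.
2. N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.
3. F. Barahona. On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15, 1982.
4. C. Bentz. An FPT algorithm for planar multicuts with sources and sinks on the outer face. arXiv:1708.05903.
5. N. Bousquet, J. Daligault, and S. Thomassé. Multicut is FPT. In *STOC*, 2011.
6. É. Colin de Verdière. Multicuts in planar and bounded-genus graphs with bounded number of terminals. *Algorithmica*, 78, 2017.
7. E. D. Demaine, D. Emanuel, A. Fiat, and N. Immorlica. Correlation clustering in general weighted graphs. *Theoretical Computer Science*, 361, 2006.
8. H. N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. *Algorithmica*, 28, 2000.
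9. S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.
10. A. Firbas and M. Sorge. Cluster editing in subexponential fixed-parameter time. arXiv:2611.27956.
11. B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, and X. Wang. Dynamic programming for minimum Steiner trees. *Theory of Computing Systems*, 41, 2007.
12. P. N. Klein, C. Mathieu, and H. Zhou. Correlation clustering and two-edge-connected augmentation for planar graphs. In *STACS*, pages 554–567, 2015.
13. T. Koana and S. Kumabe. A single-exponential FPT algorithm for 2-vertex-connectivity augmentation. arXiv:2608.03830.
14. A. Lempel, S. Even, and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.
15. R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.
16. D. Marx. A tight lower bound for planar multiway cut with fixed number of terminals. In *ICALP*, 2012.
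17. D. Marx and Mi. Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. In *ESA*, 2015.
18. D. Marx, Ma. Pilipczuk, and Mi. Pilipczuk. On subexponential parameterized algorithms for Steiner tree and directed subset TSP on planar graphs. In *FOCS*, 2018.
19. D. Marx and I. Razgon. Fixed-parameter tractability of multicut parameterized by the size of the cutset. *SIAM Journal on Computing*, 43, 2014.
20. D. Marx and L. A. Végh. Fixed-parameter algorithms for minimum cost edge-connectivity augmentation. arXiv:1304.6593.
21. G. L. Miller. Finding small simple cycle separators for 2-connected planar graphs. *Journal of Computer and System Sciences*, 32, 1986.
22. Z. Nutov. On the tree augmentation problem. *Algorithmica*, 83, 2021.
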